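\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}

\title{Efficient Risk Ratio Estimation\\ When Both Nuisance Functions Are Hard to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly robust estimator of the Risk Ratio (RR) is efficient when the errors on the propensity score and on the response surfaces have a product of order $o(n^{-1/2})$. Higher-order methods replace estimation errors by approximation errors, but their guarantees still multiply two norms. Over smoothness classes, these guarantees require one nuisance function to be learnable faster than $n^{-1/6}$. We remove this requirement by tracking the directions in which each function is rough. For a family of models that includes anisotropic and mixed H\"older classes, we construct an RR estimator that can be efficient when both nuisance functions have arbitrarily slow polynomial minimax rates. It adapts to the smoothness and allows the baseline risk to vanish. A lower bound shows that our threshold is exact when the covariate density is as smooth as the propensity score, when it has any fixed fraction of the anisotropic smoothness of the propensity score, and in all our models with two covariates. Unlike in isotropic models, the smoothness of the covariate density can decide whether root-$n$ estimation is possible.
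\end{abstract}

\section{Introduction}

\paragraph{Risk Ratios in observational studies.}
The effect of a treatment on an uncommon event is usually reported as a quotient of two risks. Without randomization, both risks must be adjusted for confounding. \citet{BJS} proved that the ratio of two cross-fitted augmented inverse propensity weighting estimators (RR-AIPW) is asymptotically normal and efficient. Their result concerns a fixed distribution. It assumes that the $L^2$ errors on the propensity score and on each response surface have a product of order $o(n^{-1/2})$.

\paragraph{What a product of errors misses.}
The bias of AIPW is an inner product, and the product condition comes from the Cauchy--Schwarz inequality. For isotropic smoothness classes this step loses nothing in the worst case. However, the covariates that drive a prescription need not be those that drive the prognosis. The propensity score may be rough in one covariate and the response surface in another. Both are then hard to learn, although their rough parts produce little confounding.

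\paragraph{Contributions.}
After recalling the RR-AIPW theorem in Section~\ref{sec:aipw}, we describe in Section~\ref{sec:main} the smoothness of the two nuisance functions by two functions $A$ and $B$ on $\R_+^d$. Write $s(A)$ for the minimum of $A$ on the unit simplex; it equals $\alpha/d$ for isotropic smoothness $\alpha$. For common outcomes and a smooth covariate density, the conditions for efficiency compare as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Product of estimation errors (RR-AIPW, minimax learners) & $s(A)\,s(B)>1/4$\\
Product of approximation errors (higher-order methods) & $s(A)+s(B)>1/2$\\
This paper & $s(A+B)>1/2$\\
\hline
\end{tabular}
\end{center}
The minimum of the sum can exceed $1/2$ while both minima are arbitrarily small. Our main result, Proposition~\ref{prop:main}, also covers rougher covariate densities and baseline risks of order $n^{-\kappa}$. The estimator uses only an upper bound on the smoothness. Proposition~\ref{prop:lower} gives a lower bound, and Proposition~\ref{prop:sharp} identifies three families of models in which the two thresholds coincide. Section~\ref{sec:ex} contains examples.

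\paragraph{Related work.}
The product rate cannot be improved from error bounds on given fits alone \citep{BKW,JS}, so some additional information is needed. The closest work to ours is the theory of higher-order influence functions \citep{R08,R17}. It expresses the remaining bias as an inner product of two projection residuals and bounds it by the product of their norms. For isotropic H\"older classes, this gives efficiency when $\alpha+\beta>d/2$, with no smoothness of the covariate density \citep{LMNR}, and the threshold is optimal \citep{R09}. Products of approximation errors also govern the rates of \citet{NR} and the recent black-box results of \citet{Gu}, which extend \citet{GYCF}; see also \citet{CS}. Calibration gives asymptotic normality when one fit converges faster than $n^{-1/4}$, under further conditions \citep{vdL}. Rough designs are known to slow down variance estimation and pointwise effect estimation in nonparametric regimes \citep{AL,HL}. \citet{Mendo} studies the RR for rare events without covariates.

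Our estimator is a split-sample version of the expansion of \citet{R08,R17}. It uses the piecewise polynomials of \citet{Alpert}, arranged in a hyperbolic cross \citep{DTU}; tensor bases of this kind were used for adaptive function estimation by \citet{Neumann}. The new step is a bound on the bias that avoids the global Cauchy--Schwarz inequality. It rests on the principle that inversion preserves off-diagonal decay, familiar from \citet{Jaffard}. The lower bound follows the mixture method of \citet{BM} and \citet{R09} and, like that of \citet{AL}, randomizes the design. Its new feature is to perturb the two nuisance functions on different grids and to couple them through the covariate density.

\section{The RR-AIPW Estimator and Its Product Condition}\label{sec:aipw}

\paragraph{Problem setting.}
We observe $n$ independent copies $Z_i$ of $Z=(X,T,Y)$, where $X\in\R^d$, $T\in\{0,1\}$ and $Y=Y^{(T)}$. For $t\in\{0,1\}$, let
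\[
e_t(x)=\PP(T=t\mid X=x),\quad w_t=1/e_t,\quad
\mu_t(x)=\E[Y^{(t)}\mid X=x],\quad \psi_t=\E[Y^{(t)}].
\]
The target is $\tau=\psi_1/\psi_0$. The following assumption is in force throughout.

\begin{assumption}[\textbf{Identification}]
We have $(Y^{(0)},Y^{(1)})\perp\!\!\!\perp T\mid X$, both $e_t$ are bounded away from zero, both $Y^{(t)}$ are square integrable, and $\psi_0>0$.
\end{assumption}

The efficient influence function $\varphi$ of $\tau$ and the efficiency bound $V$ are given by
\[
\Gamma_t(Z)=\mu_t(X)+\mathbf 1_{T=t}\,w_t(X)\{Y-\mu_t(X)\},\qquad
\varphi=\frac{\Gamma_1-\tau\Gamma_0}{\psi_0},\qquad V=\Var\varphi(Z).
\]
This is the variance denoted by $V_{\rm RR,OS}$ in \citet{BJS}. RR-AIPW is the ratio of the sample means of $\Gamma_1$ and $\Gamma_0$, computed with cross-fitted nuisance estimates.

\begin{proposition}[\citealp{BJS}]\label{prop:bjs}
Suppose that, on each fold, the fits are consistent in mean square, the fitted propensities are bounded away from $0$ and $1$, and
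\begin{equation}\label{eq:product}
\E[(\hat e_1-e_1)^2(X)]\;\E[(\hat\mu_t-\mu_t)^2(X)]=o(1/n),\qquad t\in\{0,1\}.
\end{equation}
Then $\sqrt n(\hat\tau_{\rm AIPW}-\tau)\to\mathcal N(0,V)$ in distribution.
\end{proposition}

\section{Risk Ratio Estimation under Directional Smoothness}\label{sec:main}

\subsection{Smoothness profiles}

For vectors, $|k|=\sum_j|k_j|$ and $k\vee m$ is the coordinatewise maximum. A vector $k\in\R_+^d$ represents a resolution of $2^{-k_j}$ in covariate $j$. Fix an integer $D\ge2$, put $\lambda=D-1$, and fix $M\ge3$ and $\eta\in(0,1/4]$. Let $\Delta^D_{j,h}$ be the $D$-th difference with step $h$ in coordinate $j$.

\begin{definition}[\textbf{Profile and smoothness class}]
A profile is a function $A:\R_+^d\to\R_+$ that is positively homogeneous, subadditive, nondecreasing in each coordinate, and satisfies $0<A(k)\le\lambda|k|$ for $k\neq0$. We set $s(A)=\min_{|k|=1}A(k)$. The class $\cH(A)$ consists of the continuous functions $\phi$ on $[0,1]^d$ such that
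\[
\Big\|\Big(\prod_{j\in S}\Delta^D_{j,2^{-k_j}}\Big)\phi\Big\|_\infty\le M2^{-A(k)}
\]
for every $S\subset\{1,\dots,d\}$ and every $k\in\R_+^d$ vanishing outside $S$. The supremum is over points where the difference is defined. The case $S=\emptyset$ reads $\|\phi\|_\infty\le M$.
\end{definition}

The profile $A(k)=\max_j\alpha_jk_j$ gives the \emph{anisotropic} H\"older--Zygmund class with smoothness $\alpha_j$ in covariate $j$, and $s(A)=(\sum_j1/\alpha_j)^{-1}$. The profile $A(k)=\sum_j\alpha_jk_j$ gives \emph{mixed} smoothness, and $s(A)=\min_j\alpha_j$. In both cases the minimax $L^2$ rate is $n^{-s(A)/(2s(A)+1)}$ up to logarithms \citep[see][]{Neumann}. Substituting two such rates in \eqref{eq:product} gives the threshold $s(A)s(B)>1/4$.

\begin{assumption}[\textbf{Directional smoothness}]\label{a:model}
Let $A,B,G$ be profiles with $G\le A$, and let $v=n^{-\kappa}$ with $\kappa\in[0,1)$. The covariates have a density $f$ on $[0,1]^d$. With $g_t=fe_t$, for $t\in\{0,1\}$:
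\begin{enumerate}
\item[(i)] $w_t\in\cH(A)$, $\ \mu_t/v\in\cH(B)$ and $g_t\in\cH(G)$;
\item[(ii)] $g_t\ge\eta$, $\ \psi_0\ge\eta v$ and $\E[Y^2\mid X,T]\le Mv$.
\end{enumerate}
\end{assumption}

We denote this model by $\cM_n$, and by $\cM_n^{\rm bin}$ the submodel in which $Y$ is binary and $\eta\le\mu_t/v\le1-\eta$. The case $\kappa=0$ covers continuous outcomes and common events, and $\kappa>0$ describes rare events. For anisotropic H\"older classes, the conditions on $w_t$ and $g_t$ hold for some $M$ as soon as $e_1$ has smoothness $A$ and $f$ has smoothness $G$. In particular, $G=A$ covers every density that is at least as smooth as the propensity score.

\begin{definition}[\textbf{Joint smoothness}]
With $k,l,m$ ranging over $\R_+^d$, let
\begin{equation}\label{eq:sstar}
s^\star=\min\big\{A(k)+B(l)+G(m):\ |k|\ge1,\ |l|\ge1,\ k\vee m=l\vee m\big\}.
\end{equation}
\end{definition}

Here $k$, $l$ and $m$ are the resolutions, in units of $\log_2n$, of oscillations in the propensity score, the response surface and the density. The first two constraints say that the sample cannot resolve the nuisance oscillations. The third says that, in each covariate where their resolutions differ, the density must oscillate at least as fast as both in order to couple them.

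\subsection{Risk Ratio Hyperbolic Cross estimator (RR-HC)}

Set $J=\lceil\log_2n\rceil$, $q=\lceil\sqrt J\,\rceil$ and $L=J-q$, and take $n$ large enough that $dq\le L$. The dyadic cubes of side $2^{-q}$ are called \emph{coarse cubes}. On $L^2[0,1]$, let $P_k$ be the orthogonal projection onto the functions that are polynomials of degree less than $D$ on each dyadic interval of length $2^{-k}$. Put $Q_q=P_q$ and $Q_k=P_k-P_{k-1}$ for $k>q$. For $l\in\{q,q+1,\dots\}^d$, the operators $Q_l=Q_{l_1}\otimes\dots\otimes Q_{l_d}$ are mutually orthogonal projections that sum to the identity. Define
\[
P=\sum_{|l|\le L}Q_l .
\]
Let $W$ be the range of $P$ and $K(x,x')$ its kernel. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2([0,1]^d)$ with Lebesgue measure.

\begin{definition}[\textbf{RR-HC}]
Take disjoint groups $\cI_{-1},\cI_0,\dots,\cI_{J+1}$ of $N=\lfloor n/(J+3)\rfloor$ observations each. Fix $t$ and write $U_i=\mathbf 1_{T_i=t}$. Using $\cI_{-1}$, define three histograms. On a coarse cube containing $N'$ observations, $N'_t$ of them in arm $t$, let $\hat g_t=2^{dq}N'_t/N$, let $\hat w_t=N'/N'_t$, and let $\hat\mu_t$ be the mean outcome in arm $t$. Let $\hat\Gamma_t$ be $\Gamma_t$ computed with $\hat w_t$ and $\hat\mu_t$. Define two elements of $W$ and $J$ operators on $W$ by
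\begin{gather*}
\hat F=\frac1N\sum_{i\in\cI_0}\frac{1-U_i\hat w_t(X_i)}{\hat g_t(X_i)}K(\cdot,X_i),\qquad
\hat S=\frac1N\sum_{i\in\cI_{J+1}}U_i\{Y_i-\hat\mu_t(X_i)\}K(\cdot,X_i),\\
\hat R_rh=h-\frac1N\sum_{i\in\cI_r}\frac{U_i\,h(X_i)}{\hat g_t(X_i)}K(\cdot,X_i),\qquad 1\le r\le J.
\end{gather*}
The RR-HC estimator is $\hat\tau=\hat\psi_1/\hat\psi_0$, where
\[
\hat\psi_t=\frac1{n-N}\sum_{i\notin\cI_{-1}}\hat\Gamma_t(Z_i)+\sum_{r=0}^J\big\langle\hat R_r\cdots\hat R_1\hat F,\hat S\big\rangle .
\]
Its variance is estimated with $\hat V=\hat\psi_0^{-2}(n-N)^{-1}\sum_{i\notin\cI_{-1}}\{\hat\Gamma_1(Z_i)-\hat\tau\hat\Gamma_0(Z_i)\}^2$. If a denominator vanishes, set $\hat\tau=0$ and $\hat V=1$.
\end{definition}

The first term of $\hat\psi_t$ is an AIPW estimator with very crude fits, and the second corrects its bias. Neither depends on $A$, $B$, $G$, $M$, $\eta$ or $\kappa$.

\begin{proposition}[\textbf{RR-HC asymptotic normality}]\label{prop:main}
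For every $\varepsilon>0$, uniformly over $\cM_n$,
\begin{equation}\label{eq:expansion}
\hat\tau-\tau=\frac1n\sum_{i=1}^n\varphi(Z_i)+o_\PP\big((nv)^{-1/2}\big)+O_\PP\big(n^{-s^\star+\varepsilon}\big).
\end{equation}
If $s^\star>(1-\kappa)/2$, the following hold.
\begin{enumerate}
\item[(i)] For $\kappa=0$ and any fixed law in the model, $\sqrt n(\hat\tau-\tau)\to\mathcal N(0,V)$ in distribution and $\hat V\to V$ in probability.
\item[(ii)] Uniformly over $\cM_n^{\rm bin}$, we have $V\asymp1/v$, $\ \sqrt{n/V}(\hat\tau-\tau)\to\mathcal N(0,1)$ in distribution, and $\hat V/V\to1$ in probability.
\end{enumerate}
\end{proposition}

Part (i) is the conclusion of Proposition~\ref{prop:bjs}, obtained without \eqref{eq:product}. Part (ii) shows that the Wald interval with standard error $(\hat V/n)^{1/2}$ has uniformly correct asymptotic coverage, including for rare events. In that case the effective sample size is $nv$, the order of the expected number of events.

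\subsection{Optimality of the threshold}

Restricting \eqref{eq:sstar} to $m=0$ or $m=k\vee l$ gives
\[
s^\dagger=\min\Big\{s(A+B),\ \min_{|k|=|l|=1}\big[A(k)+B(l)+G(k\vee l)\big]\Big\}\ \ge\ s^\star .
\]

\begin{proposition}[\textbf{Lower bound}]\label{prop:lower}
If $s^\dagger<(1-\kappa)/2$, there is $\varepsilon_0>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{\PP\in\cM_n^{\rm bin}}\PP\big(|\tilde\tau-\tau|\ge n^{\varepsilon_0}(nv)^{-1/2}\big)\ge\frac12,
\]
where the infimum is over all estimators. If $s(A+B)<(1-\kappa)/2$, this holds even when $X$ is known to be uniform.
\end{proposition}

\begin{proposition}[\textbf{Value of the threshold}]\label{prop:sharp}
We have $s^\star\ge s(A)+s(B)$, and the inequality is strict unless $A$ and $B$ have a common minimizer on the simplex. Moreover, $s^\star=s^\dagger$ in each of the following cases.
\begin{enumerate}
\item[(i)] $G=A$. Then $s^\star=s(A+B)$.
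\item[(ii)] $A$ is anisotropic and $G=\theta A$ with $0<\theta\le1$. Then
\[
s^\star=\min\{s(A+B),\ s(A)+s(\theta A+B)\}.
\]
\item[(iii)] $d\le2$, with arbitrary profiles $A$, $B$ and $G\le A$.
\end{enumerate}
\end{proposition}

In these three cases, RR-HC is efficient when $s^\star>(1-\kappa)/2$, and no estimator attains even the efficient rate when $s^\star<(1-\kappa)/2$. Note also that $s^\dagger\le s(A)+s(B)+G(1,\dots,1)$. Hence no polynomial gain over the Cauchy--Schwarz threshold is possible without some smoothness of the density, whereas any positive smoothness gives a gain when the minimizers of $A$ and $B$ differ.

\section{Examples}\label{sec:ex}

We take $\kappa=0$. For rare events, the threshold $1/2$ becomes $(1-\kappa)/2$.

\paragraph{Mixed smoothness.}
Let $A(k)=\sum_j\alpha_jk_j$, $B(k)=\sum_j\beta_jk_j$ and $G=A$. Then $s^\star=\min_j(\alpha_j+\beta_j)$. RR-HC is efficient if $\alpha_j+\beta_j>1/2$ for every covariate, and root-$n$ estimation is impossible if $\alpha_j+\beta_j<1/2$ for one of them. The Cauchy--Schwarz bound requires $\min_j\alpha_j+\min_j\beta_j>1/2$.

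\paragraph{Anisotropic smoothness.}
Let $A(k)=\max_j\alpha_jk_j$ and $B(k)=\max_j\beta_jk_j$. The only minimizer of $A$ on the simplex is $k_j=s(A)/\alpha_j$. Thus $s^\star>s(A)+s(B)$ whenever $\alpha$ and $\beta$ are not proportional. For isotropic classes, $s^\star=(\alpha+\beta)/d$ whatever $G$ is, and we recover the classical threshold.

\paragraph{Two crossed covariates.}
In the anisotropic case, take $\alpha=(1,1/20)$, $\beta=(1/20,1)$ and $G=\theta A$. Each nuisance function has minimax rate $n^{-1/23}$. The product of estimation errors is $n^{-2/23}$, and the product of approximation errors in dimension $n$ is $n^{-2/21}$. Yet $s(A+B)=1$ and $s(\theta A+B)=(20\theta+1)/21$, so that
\[
s^\star=\min\{1,\ (20\theta+2)/21\}.
\]
RR-HC is efficient for $\theta>17/40$, and root-$n$ estimation is impossible for $\theta<17/40$. For $\theta=1$, replacing $1/20$ by a smaller number makes both learning rates as slow as desired and leaves $s^\star=1$.

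\section{Conclusion}

Efficient inference on the Risk Ratio can remain possible when neither nuisance function is learnable at a useful rate. Over the classes studied here, what matters is whether they are rough in the same directions, or in directions that the covariate density can couple.

The results have limits. They need smoothness and a density bounded below, which Proposition~\ref{prop:bjs} does not, so that proposition remains relevant outside Assumption~\ref{a:model}. We do not treat the boundary $s^\star=(1-\kappa)/2$ or determine the minimax rate below it. For $d\ge3$ and a general $G$, the exponents $s^\star$ and $s^\dagger$ may differ. Finally, $q$, $L$ and $J$ were chosen for an asymptotic proof, and we make no claim about performance at moderate sample sizes.

\appendix
\section{Appendix}

Throughout, $n$ is large. The constants in $\lesssim$ depend only on $d,D,M,\eta,\kappa$, the profiles and, where present, $\varepsilon$. Every profile satisfies $s(A)>0$ and
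\begin{equation}\label{eq:profile}
A(k')\le A(k)+\lambda|(k'-k)_+|,\qquad A(k\vee m)\le A(k)+A(m),\qquad A(k)\ge s(A)|k|.
\end{equation}

\subsection{Preliminary results}

We use two classical facts about a continuous function $\phi$ of one variable \citep[Chapters 2 and 6]{DL}. By Whitney's theorem, on an interval of length $h$ it is uniformly within $C_D\sup_{h'\le h}\|\Delta^D_{h'}\phi\|_\infty$ of a polynomial of degree less than $D$. By Marchaud's inequality, if $|\phi|\le M$ on $[0,1]$ and $\|\Delta_h^D\phi\|_\infty\le Mh^a$ for all $h$, then $\phi$ is H\"older continuous with exponent $\min(a,1/2)$ and a constant depending only on $(M,D,a)$. Hence there is $\zeta\in(0,1/2]$ such that the functions in $\cH(A)$, $\cH(B)$ and $\cH(G)$ oscillate by $O(2^{-\zeta q})$ on each coarse cube.

Block indices range over $\{q,q+1,\dots\}^d$. We write $\mathbf q=(q,\dots,q)$, and $l^\circ$ for $l$ with its entries equal to $q$ replaced by $0$. A box of level $m$ is a dyadic box with sides $2^{-m_j}$.

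\begin{lemma}[\textbf{Properties of the blocks}]\label{lem:blocks}\leavevmode
\begin{enumerate}
\item[(i)] A function that is constant on coarse cubes belongs to the range of $Q_{\mathbf q}$, hence to $W$. Multiplication by it commutes with every $Q_l$.
\item[(ii)] $\sup_x\int|K(x,x')|\,dx'\lesssim J^d$ and $\sup_x\int K(x,x')^2dx'\lesssim J^d2^L$.
\item[(iii)] If $\phi\in\cH(A)$, then $\|Q_l\phi\|_\infty\lesssim2^{-A(l^\circ)}\le2^{\lambda dq-A(l)}$.
\item[(iv)] If $\phi$ is a polynomial of degree less than $D$ in each variable on each box of level $m$, then
\[
\|Q_{l'}\,\phi\,Q_l\|_{L^2\to L^2}\lesssim\|\phi\|_\infty\,2^{-D|l\vee m-l'\vee m|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each $Q_l$ is a signed sum of at most $2^d$ projections $\otimes_jP_{k_j}$ with $q\le k_j\le l_j$. Such a projection acts separately on the boxes of level $k$, and its kernel is $O(2^{|k|})$. This gives (i). It also gives (ii), because at most $J^d$ indices satisfy $|l|\le L$ and $\int K(x,x')^2dx'=K(x,x)$.

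The operators $P_k$ are uniformly bounded in the supremum norm and reproduce piecewise polynomials. For $k>q$, Whitney's theorem thus yields $\|Q_k\phi\|_\infty\lesssim\sup_{h\le2^{1-k}}\|\Delta_h^D\phi\|_\infty$ in one variable. Operators acting on different variables commute. Applying this bound in each variable with $l_j>q$, and then \eqref{eq:profile}, gives (iii).

For (iv), define in coordinate $j$ the projection $\tilde Q_k=P_{m_j}$ if $k\le m_j$ and $\tilde Q_k=Q_k$ otherwise. Since $Q_k=Q_k\tilde Q_k=\tilde Q_kQ_k$, it suffices to bound $\tilde Q_{l'}\phi\tilde Q_l$. This operator acts separately on the boxes of level $m$. On one box, $\phi$ is a combination of $D^d$ products of univariate polynomials bounded by one, with coefficients $O(\|\phi\|_\infty)$. Norms of tensor products multiply, so we may take $d=1$. Put $k=l\vee m$ and $k'=l'\vee m$. The case $k=k'$ is immediate, and by taking adjoints we may assume $k'>k$. For $h$ in the range of $\tilde Q_k$, the product $\phi h$ is a polynomial of degree less than $2D$ on each interval of level $k$. By equivalence of norms on polynomials, its piecewise $D$-th derivative has norm $O(2^{kD}\|\phi h\|)$. Taylor's formula on the intervals of level $k'-1$ then gives
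\[
\|Q_{k'}(\phi h)\|\le\|(I-P_{k'-1})(\phi h)\|\lesssim2^{-(k'-k)D}\|\phi\|_\infty\|h\|.\qedhere
\]
\end{proof}

The next lemma is the main step. Fix an arm and drop the subscript $t$. Let $\Pi$ be the orthogonal projection onto $W$ in $L^2(g\,dx)$.

\begin{lemma}[\textbf{Truncation bias}]\label{lem:bias}
For every $\varepsilon>0$, uniformly over $\cM_n$,
\[
\Big|\int g\,(w-\Pi w)\,\mu\Big|\lesssim v\,n^{-s^\star+\varepsilon}.
\]
\end{lemma}

\begin{proof}
\textbf{A weighted norm.} For $\varepsilon\in(0,1)$, define
\[
\omega(l)=(1-\varepsilon)\inf\big\{A(k)+G(m)+\lambda|k\vee m-l\vee m|:\ k,m\in\R_+^d,\ |k|\ge L\big\}.
\]
We claim that
\begin{align}
\omega(l)&\le A(l) &&\text{if }|l|\ge L,\label{eq:o1}\\
\omega(l')&\le\omega(l)+(1-\varepsilon)G(m)+\lambda|l\vee m-l'\vee m| &&\text{for all }l,l',m,\label{eq:o2}\\
\omega(l)+B(l)&\ge(1-\varepsilon)Ls^\star+\varepsilon B(l) &&\text{if }|l|\ge L.\label{eq:o3}
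\end{align}
For \eqref{eq:o1}, take $k=l$ and $m=0$. For \eqref{eq:o2}, given a pair $(k,m')$ in the infimum for $l$, use $(k,m'\vee m)$ for $l'$. We have $G(m'\vee m)\le G(m')+G(m)$ and
\[
|k\vee m'\vee m-l'\vee m'\vee m|\le|k\vee m'-l\vee m'|+|l\vee m-l'\vee m|.
\]
For \eqref{eq:o3}, take any pair $(k,m)$ in the infimum. In each coordinate where $l_j>k_j\vee m_j$, raise the larger of $k_j,m_j$ to $l_j$. In each coordinate where $k_j>l_j\vee m_j$, raise the larger of $l_j,m_j$ to $k_j$. The total increase is $|k\vee m-l\vee m|$, and the new triple, divided by $L$, is feasible in \eqref{eq:sstar}. By \eqref{eq:profile},
\[
A(k)+B(l)+G(m)+\lambda|k\vee m-l\vee m|\ge Ls^\star,
\]
which proves \eqref{eq:o3}. Set $\|h\|_\omega=\sup_l2^{\omega(l)}\|Q_lh\|$.

\textbf{Multiplication by the density.} Let $\bar g$ equal the average of $g$ on each coarse cube, and let $\phi_m=Q_m(g-\bar g)$. Then $\|\phi_{\mathbf q}\|_\infty\lesssim2^{-\zeta q}$. For $m\ne\mathbf q$ we have $\phi_m=Q_mg$, so $\|\phi_m\|_\infty\lesssim2^{-G(m^\circ)}$. The series $g-\bar g=\sum_m\phi_m$ therefore converges in $L^\infty$.

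Block indices satisfy $l\vee m^\circ=l\vee m$. Apply Lemma~\ref{lem:blocks}(iv), then \eqref{eq:o2} with $m^\circ$, and recall that $D-\lambda=1$:
\begin{align*}
2^{\omega(l')}\|Q_{l'}(\phi_mh)\|
&\le\|h\|_\omega\sum_l2^{\omega(l')-\omega(l)}\|Q_{l'}\phi_mQ_l\|_{L^2\to L^2}\\
&\lesssim\|h\|_\omega\,\|\phi_m\|_\infty\,2^{(1-\varepsilon)G(m^\circ)}\sum_l2^{-|l\vee m-l'\vee m|}.
\end{align*}
The last sum is at most $\prod_j(3+m_j-q)\le(3+|m^\circ|)^d$. The map $m\mapsto m^\circ$ is injective, and $|m^\circ|>q$ when $m\neq\mathbf q$. Summing over $m$ gives
\begin{equation}\label{eq:mult}
\|(g-\bar g)h\|_\omega\lesssim\Big(2^{-\zeta q}+\sum_{r>q}(3+r)^{2d}\,2^{-\varepsilon s(G)r}\Big)\|h\|_\omega=o(1)\,\|h\|_\omega,
\end{equation}
uniformly over the model. By Lemma~\ref{lem:blocks}(i), multiplication by $\bar g$ and by $1/\bar g$ have norms at most $M$ and $1/\eta$ for $\|\cdot\|_\omega$.

\textbf{The residual.} Let $z=w-\Pi w$. Then $(I-P)z=(I-P)w$ and $P(gz)=0$. Since $\bar g$ commutes with $P$,
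\[
z=(I-P)w-\bar g^{-1}P\{(g-\bar g)z\}.
\]
Lemma~\ref{lem:blocks}(iii) and \eqref{eq:o1} give $\|(I-P)w\|_\omega\lesssim2^{\lambda dq}$. As $Pz$ has finitely many nonzero blocks, $\|z\|_\omega$ is finite. The projection $P$ is a contraction for $\|\cdot\|_\omega$, so by \eqref{eq:mult} the last term can be absorbed into the left side. Hence $\|z\|_\omega\lesssim2^{\lambda dq}$, and \eqref{eq:mult} also gives $\|gz\|_\omega\lesssim2^{\lambda dq}$.

Finally, use $P(gz)=0$, Lemma~\ref{lem:blocks}(iii) for $\mu/v$, and \eqref{eq:o3}:
\[
|\langle gz,\mu\rangle|\le\sum_{|l|>L}\|Q_l(gz)\|\,\|Q_l\mu\|
\lesssim v\,2^{2\lambda dq}\sum_{|l|>L}2^{-\omega(l)-B(l)}
\lesssim v\,2^{2\lambda dq-(1-\varepsilon)Ls^\star}.
\]
Since $q=o(\log n)$, $L\sim\log_2n$ and $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proofs of Section~\ref{sec:main}}

\subsubsection{Risk Ratio Hyperbolic Cross estimator}

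\begin{proof}[Proof of Proposition~\ref{prop:main}]
We first treat one arm and drop the subscript $t$. Note that $f=gw$.

\textbf{Histograms.} For a coarse cube $E$, consider the averages over $\cI_{-1}$ of $2^{dq}\mathbf 1_{X\in E}$ multiplied by $1$, by $U$ and by $UY/v$. Their means are the averages of $f$, $g$ and $g\mu/v$ on $E$. Their variances are $O(2^{dq}/(Nv))$. By Chebyshev's inequality and a union bound, all these averages are within $2^{-\zeta q}$ of their means, except with probability
\[
O\big(2^{2dq+2\zeta q}/(Nv)\big)=n^{\kappa-1+o(1)}\to0 .
\]
On the remaining event, the oscillation bound and $g\ge\eta$ give
\[
\|1-g/\hat g\|_\infty+\|\hat w-w\|_\infty+\|\hat\mu-\mu\|_\infty/v\le\delta,\qquad\delta\asymp2^{-\zeta q}.
\]
We condition on $\cI_{-1}$ and work on this event.

\textbf{The AIPW term.} We have $\hat\Gamma-\Gamma=(\hat\mu-\mu)(1-Uw)+U(\hat w-w)(Y-\hat\mu)$. Therefore
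\begin{equation}\label{eq:first}
\E(\hat\Gamma-\Gamma)^2\lesssim\delta^2v,\qquad
\E(\hat\Gamma-\Gamma)=-\int g\,(w-\hat w)(\mu-\hat\mu).
\end{equation}

\textbf{Mean of the correction.} The means of $\hat F$, $\hat S$ and $\hat R_r$ are
\[
F=P\{(g/\hat g)(w-\hat w)\},\qquad S=P\{g(\mu-\hat\mu)\},\qquad Rh=P\{(1-g/\hat g)h\}.
\]
The function $h=\Pi(w-\hat w)$ satisfies $P(gh)=P\{g(w-\hat w)\}$. Since $1/\hat g$ commutes with $P$, this reads $(I-R)h=F$. The operator $R$ has norm at most $\delta\le1/2$, so $h=\sum_{r\ge0}R^rF$. Write $C_r=\langle\hat R_r\cdots\hat R_1\hat F,\hat S\rangle$. By independence of the groups,
\[
\E\sum_{r=0}^JC_r=\sum_{r=0}^J\langle R^rF,S\rangle=\int g\,\Pi(w-\hat w)\,(\mu-\hat\mu)+O(v/n).
\]
Add this to \eqref{eq:first}. As $\hat w$ and $\hat\mu$ belong to $W$,
\begin{equation}\label{eq:mean}
\E\hat\psi-\psi=-\int g\,(w-\Pi w)\,\mu+O(v/n).
\end{equation}

\textbf{Variance of the correction.} For a random element $h$ of $W$, let $\|h\|_*^2=\sup_x\E\,h(x)^2$. Suppose that $h$ is independent of $\cI_r$. Minkowski's inequality and Lemma~\ref{lem:blocks}(ii) give $\|Rh\|_*\lesssim J^d\delta\|h\|_*$. Moreover,
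\[
\E\Var\{(\hat R_rh)(x)\mid h\}\lesssim\frac1N\int K(x,x')^2\,\E\,h(x')^2\,dx'\lesssim J^{d+1}2^{-q}\|h\|_*^2 .
\]
The same computations apply to $\hat F$ and $\hat S$, using $\E[(Y-\hat\mu)^2\mid X,T]\lesssim v$ for the latter. Thus, with $\rho$ a sufficiently large constant multiple of $J^d2^{-\zeta q}$,
\begin{equation}\label{eq:contract}
\|\hat R_rh\|_*\le\rho\|h\|_*,\qquad\|\hat F\|_*\le\rho,\qquad\|\hat S\|_*\le\rho\sqrt v .
\end{equation}
Note that $\rho\sqrt J\to0$, because $q\ge\sqrt J$.

We apply the Efron--Stein inequality to $C_r$, viewed as a function of $r+2$ independent groups. Each $\hat R_i$ is self-adjoint on $W$. For $1\le i\le r$, we can therefore write $C_r=\langle\hat R_ih,h'\rangle$ with
\[
h=\hat R_{i-1}\cdots\hat R_1\hat F,\qquad h'=\hat R_{i+1}\cdots\hat R_r\hat S .
\]
Here $h$, $h'$ and $\cI_i$ are independent, and $C_r$ equals $\langle h,h'\rangle$ minus the average of $U(hh'/\hat g)(X)$ over $\cI_i$. By \eqref{eq:contract}, the expected variance of $C_r$ given all groups but $\cI_i$ is at most a constant times
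\[
\frac1N\int\E\,h(x)^2\;\E\,h'(x)^2\,dx\le\frac{v\rho^{2(r+1)}}N .
\]
The group $\cI_0$ contributes $O(\|\hat R_1\cdots\hat R_r\hat S\|_*^2/N)$, and the group $\cI_{J+1}$ contributes $O(v\|\hat R_r\cdots\hat R_1\hat F\|_*^2/N)$. Both obey the same bound. Hence
\[
\Big\{\Var\sum_{r=0}^JC_r\Big\}^{1/2}\lesssim\sqrt{\frac vN}\sum_{r\ge0}\sqrt{r+2}\,\rho^{r+1}\lesssim\rho\sqrt{\frac{Jv}n}=o\Big(\sqrt{\frac vn}\Big).
\]

\textbf{Expansion of the ratio.} We have $\E\Gamma^2\lesssim v$ and $N=o(n)$. The averages of $\Gamma$ with and without $\cI_{-1}$ therefore differ by $o_\PP(\sqrt{v/n})$. Combining this with \eqref{eq:first}, \eqref{eq:mean}, the variance bound and Lemma~\ref{lem:bias}, we obtain for both arms
\[
\hat\psi_t=\frac1n\sum_{i=1}^n\Gamma_t(Z_i)+o_\PP\big(\sqrt{v/n}\big)+O_\PP\big(v\,n^{-s^\star+\varepsilon}\big).
\]
Since $s^\star>0$, $nv\to\infty$ and $\psi_0\ge\eta v$, we have $\hat\psi_0/\psi_0\to1$. Also $|\tau|\lesssim1$ and $V\lesssim1/v$. Equation \eqref{eq:expansion} now follows from $\hat\tau-\tau=(\hat\psi_1-\tau\hat\psi_0)/\hat\psi_0$. All bounds are uniform over $\cM_n$.

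\textbf{Normality and variance estimation.} If $s^\star>(1-\kappa)/2$, the last term of \eqref{eq:expansion} is $o_\PP((nv)^{-1/2})$ for small $\varepsilon$. For a fixed law, the central limit theorem applies. On $\cM_n^{\rm bin}$, we have $|\varphi|\lesssim1/v$ and
\[
V\ge\E[w_1\mu_1(1-\mu_1)]/\psi_0^2\gtrsim1/v .
\]
The Lyapunov ratio $\E|\varphi|^3/(V^{3/2}\sqrt n)$ is then $O((nv)^{-1/2})$, which gives uniform normality.

Let $\bar V$ be the average of $\varphi(Z_i)^2$ over $i\notin\cI_{-1}$. The triangle inequality in the empirical $L^2$ norm and \eqref{eq:first} give
\[
\big|\,|\hat\psi_0|\hat V^{1/2}-\psi_0\bar V^{1/2}\big|=O_\PP\big((\delta+|\hat\tau-\tau|)\sqrt v\big)=o_\PP(\sqrt v).
\]
For a fixed law, $\bar V\to V$ by the law of large numbers. On $\cM_n^{\rm bin}$, $\Var(\bar V/V)\lesssim1/(nv)$. This proves the claims about $\hat V$.
\end{proof}

\subsubsection{Lower bound}

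\begin{proof}[Proof of Proposition~\ref{prop:lower}]
There are $k,l$ with $|k|=|l|=1$ such that one of the following holds:
\[
\text{Case 1: } k=l\text{ and }A(k)+B(l)<\frac{1-\kappa}2;\qquad
\text{Case 2: } A(k)+B(l)+G(k\vee l)<\frac{1-\kappa}2 .
\]
Take a small $\varepsilon>0$, and set $\varepsilon'=3\lambda d\varepsilon$ and
\[
\Delta=n^{\varepsilon/4}(nv)^{-1/2},\qquad a=n^{-A(k)-\varepsilon'},\qquad
c=\begin{cases}1&\text{in Case 1},\\ n^{-G(k\vee l)-\varepsilon'}&\text{in Case 2},\end{cases}
\qquad b=\frac{\Delta}{ac}.
\]
For $\varepsilon$ small enough, $b\le n^{-B(l)-\varepsilon'}$.

\textbf{Two priors.} Partition the cube into dyadic boxes $E$ of level $(\lceil(1+\varepsilon)k_j\log_2n\rceil)_j$. Define a second partition into boxes $E'$ in the same way from $l$. Every box has volume at most $n^{-1-\varepsilon}$.

Let $\chi:[0,1]\to[0,1]$ be smooth, zero near $0$ and $1$, and equal to one on $[n^{-\varepsilon},1-n^{-\varepsilon}]$, with $\|\chi^{(r)}\|_\infty\lesssim n^{r\varepsilon}$ for $r\le D$. For a box $E$, let $\chi_E$ be the tensor product of $\chi$, rescaled to $E$. Choose a coordinate $j_0$ with $l_{j_0}\ge k_{j_0}$. Let $h_E=\chi_{E^+}-\chi_{E^-}$, where $E^\pm$ are the two halves of $E$ in that coordinate, so that $\int h_E=0$.

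Draw independent uniform signs $\sigma_E$ and $\xi_{E'}$, and put $\sigma=\sum_E\sigma_E\chi_E$. In Case 1, set $\xi=\sigma$ and $f=1$. In Case 2, set
\[
\xi=\sum_{E'}\xi_{E'}h_{E'},\qquad f=1+c\sum_{E\cap E'\neq\emptyset}\sigma_E\,\xi_{E'}\,h_{E\cap E'} .
\]
In both cases $f$ is a density with values in $[1/2,2]$. The two priors, indexed by $\pm$, use binary outcomes with
\[
e_1=\frac{1+a\sigma}2,\qquad\mu_0=\frac v2,\qquad\mu_1=\frac v2\{1\pm b(\xi-ac)\}.
\]

\textbf{Membership in the model.} Suppose that $\|\partial^r\phi\|_\infty\lesssim\prod_jn^{r_ju_j}$ for all $r\in\{0,\dots,D\}^d$. In each variable, a $D$-th difference can be bounded either by the supremum norm or by the $D$-th derivative. The mixed difference of $\phi$ at resolution $m$ is therefore at most a constant times
\[
2^{-D|(m-u\log_2n)_+|}\le n^{A(u)}2^{-A(m)},
\]
by \eqref{eq:profile}. The same holds for $B$ and $G$. We apply this with
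\begin{itemize}
\item $u_j=k_j+2\varepsilon$ for $(w_t-2)/a$ and $(e_t-1/2)/a$;
\item $u_j=l_j+2\varepsilon$ for $\xi-ac$;
\item $u_j=k_j\vee l_j+2\varepsilon$ for $(f-1)e_t/c$.
\end{itemize}
Recall that $\varepsilon'>2\lambda d\varepsilon$ and $G\le A$. The functions $w_t-2$, $\mu_t/v-1/2$ and $g_t-1/2$ thus satisfy the bounds defining $\cH(A)$, $\cH(B)$ and $\cH(G)$ with $o(1)$ in place of $M$. All these laws belong to $\cM_n^{\rm bin}$.

\textbf{Separation.} We have $\tau=1\mp\Delta\pm b\int f\xi$. In both cases, $\int f\xi=\sum_E\sigma_E\nu_E$ for deterministic numbers $\nu_E$ with $|\nu_E|\le\operatorname{vol}(E)$. This sum has mean zero and variance at most $n^{-1-\varepsilon}=o(\Delta^2)$. Hence $|\tau-(1\mp\Delta)|\le\Delta/2$ with prior probability tending to one.

\textbf{Components.} The law of $\mathcal D=(X_i,T_i)_{i\le n}$ is the same under both mixtures. Join two observations if their covariates lie in the same box $E$ or in the same box $E'$. Given the signs, a specified tree on $r+1$ observations is present with probability at most $(4n^{-1-\varepsilon})^r$. Fix an integer $r>1/\varepsilon$. Except with probability $O(n^{1-r\varepsilon})=o(1)$, every connected component has at most $r$ observations.

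Call a point \emph{regular} if $\chi_E=1$ there in Case 1, or if $\chi_Eh_{E'}h_{E\cap E'}=1$ there in Case 2, where $E,E'$ are the boxes containing it. The boxes $E'$ and $E\cap E'$ have the same side in coordinate $j_0$, so $h_{E'}$ and $h_{E\cap E'}$ never have opposite signs. The irregular points therefore have volume $O(n^{-\varepsilon})$. Call a component \emph{bad} unless it consists of a single observation at a regular point. The expected number of bad components is $O(n^{1-\varepsilon})$.

The posterior of the signs given $\mathcal D$ is proportional to
\[
\prod_if(X_i)\{1+(2T_i-1)a\sigma(X_i)\}.
\]
Different components involve disjoint sets of signs. They are thus independent under this posterior, and so are their outcomes.

\textbf{One component.} Consider a component with at most $r$ observations, and a subset $S$ of it with odd size. The posterior mean of $\prod_{i\in S}\xi(X_i)$ is a ratio of two prior expectations. The denominator is at least $4^{-r}$. The numerator is a polynomial in $(a,c)$ with bounded degree and coefficients. Reversing all signs shows that it is odd in $a$. In Case 2, reversing only the $\xi_{E'}$ shows that it is also odd in $c$. It is therefore $O(ac)$ in both cases, and
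\[
\pi_S:=\E\Big[\prod_{i\in S}\{\xi(X_i)-ac\}\,\Big|\,\mathcal D\Big]=O(ac).
\]
For an isolated treated observation at a regular point, the numerator equals $ac$ and the denominator equals $1$. Thus $\pi_{\{i\}}=0$.

Let $p=v/2$. Relative to independent Bernoulli$(p)$ variables, the outcomes of the component have conditional density
\[
\ell_\pm=\E\Big[\prod_{i:\,T_i=1}\Big(1\pm b\{\xi(X_i)-ac\}\frac{y_i-p}{1-p}\Big)\,\Big|\,\mathcal D\Big]\ \ge\ 2^{-r}.
\]
On expanding the product, only subsets of odd size contribute to $\ell_+-\ell_-$. Distinct subsets give orthogonal terms under the reference law. The chi-square divergence between the two conditional laws is therefore at most
\[
2^{r+2}\sum_{|S|\text{ odd}}b^{2|S|}\,\pi_S^2\Big(\frac p{1-p}\Big)^{|S|}\lesssim v\,(abc)^2=v\Delta^2,
\]
where $S$ ranges over sets of treated observations in the component. The divergence is zero if the component is not bad.

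\textbf{Conclusion.} The Kullback--Leibler divergence is bounded by the chi-square divergence and adds over components. On the event that all components have size at most $r$, its expectation over $\mathcal D$ is
\[
O(v\Delta^2n^{1-\varepsilon})=O(n^{-\varepsilon/2}).
\]
By Pinsker's inequality, the total variation distance between the two mixtures tends to zero. The test given by the sign of $\tilde\tau-1$ thus errs with probability at least $1/2-o(1)$ under one of them. By the separation step, this forces $|\tilde\tau-\tau|\ge\Delta/2$ with probability at least $1/2-o(1)$. The result follows with $\varepsilon_0=\varepsilon/5$. In Case 1 the density is uniform, which gives the last assertion.
\end{proof}

\subsubsection{Value of the threshold}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The objective in \eqref{eq:sstar} is continuous and coercive on a closed set, so it has a minimizer $(k,l,m)$. By \eqref{eq:profile}, its value is at least $s(A)+s(B)+G(m)$. Equality with $s(A)+s(B)$ forces $m=0$, and then $k=l$ minimizes both $A$ and $B$ on the simplex. Since $s^\star\le s^\dagger$, it remains to prove $s^\star\ge s^\dagger$ in each case.

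(i) We have $A(l)\le A(k\vee m)\le A(k)+A(m)$. Hence $s^\star\ge A(l)+B(l)\ge s(A+B)\ge s^\dagger$.

(ii) Here $A(l)\le A(k\vee m)=\max\{A(k),A(m)\}$. If $A(k)\ge A(l)$, then $s^\star\ge s(A+B)$. Otherwise $A(m)\ge A(l)$, and $s^\star\ge s(A)+s(\theta A+B)$. Now let $k'$ and $l'$ minimize $A$ and $\theta A+B$ on the simplex. Then $A(k'\vee l')=A(l')$, so $s^\dagger\le s(A)+s(\theta A+B)$. Together with $s^\dagger\le s(A+B)$, this proves the formula.

(iii) If $k\le l$ or $l\le k$ coordinatewise, monotonicity gives $s^\star\ge s(A+B)\ge s^\dagger$. Otherwise $d=2$ and $k,l$ differ in both coordinates, so the constraint forces $m\ge k\vee l$. Scaling $k$ and $l$ down to the simplex does not increase $A(k)+B(l)+G(k\vee l)$. Hence $s^\star\ge s^\dagger$.
\end{proof}

\end{document}
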